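# The Maximum Value Piece Guarantee in Cake Cutting: Easy for Three Pieces, PPAD-Complete for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cakes in which each player values at most $k$ pieces and no two players value the same piece. Arunachaleswaran and Gopalakrishnan showed that such a cake has an envy-free contiguous allocation giving every player at least the value of his most valuable piece, and hence at least $1/k$. We determine how far this guarantee can be made algorithmic. Such an allocation can be found in polynomial time for $k\le3$, and finding one is PPAD-complete for every $k\ge4$. The hardness persists if each player is promised only $1/k$ and may envy by any fixed ratio below $2$, provided that $k\ge5$ or that cuts must lie between pieces. For $k=4$ with unrestricted cuts, it persists for ratios below $3/2$. The constant $2$ is tight: for every $k$, envy ratio $2$ together with the full guarantee is achievable in polynomial time.

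## 1 Introduction

Cake cutting models the division of a heterogeneous resource, such as land or time on a server, among players with different tastes. An allocation is *envy-free* if nobody prefers another player's portion to his own. It is *contiguous* if every portion is a single interval.

Arunachaleswaran and Gopalakrishnan [1] ask how much welfare is lost by insisting on contiguity. They work mainly with the class $X(k)$, in which the cake is a row of pieces, each piece is valued only by its *owner*, and each player owns at most $k$ pieces. Their structural result on this class is the *maximum value piece lemma* [1, Lemma 3.17]: some envy-free contiguous allocation gives every player at least the value of his most valuable piece. In particular, envy-freeness and contiguity are compatible with egalitarian welfare $1/k$ [1, Lemma 3.21].

The allocation is obtained there as an equilibrium of a moving-knife game whose cuts lie on the boundaries between pieces. No efficient way of finding it is given, and the paper closes by suggesting parameterized algorithms as a direction. Either half of the lemma is simple to satisfy if something is given up: handing out only the most valuable pieces is envy-free, and extending these to the whole cake keeps the welfare guarantee. Our goal is to determine when one can efficiently have everything at once.

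Call an allocation *aligned* if every cut lies between two pieces. Call it *$\alpha$-envy-free* if nobody values another portion at more than $\alpha$ times his own.

**Definition 1.1.** Given an instance in $X(k)$, the following two problems ask for an $\alpha$-envy-free contiguous allocation of the entire cake.

1. In $\mathrm{Aligned}(k,\alpha)$, the allocation must be aligned and give every player at least the value of his most valuable piece.
2. In $\mathrm{Free}(k,\alpha)$, cuts may lie anywhere, and every player must receive value at least $1/k$.

A solution of the first problem solves the second. The task of finding the allocation promised by the lemma lies between the two problems with $\alpha=1$.

### 1.1 Our Results

For every fixed $k$ and fixed rational $\alpha\ge1$, we show the following:

$$
\mathrm{Aligned}(k,\alpha)\text{ is }
\begin{cases}
\text{solvable in polynomial time} & k\le3\text{ or }\alpha\ge2,\\
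\text{PPAD-complete} & k\ge4\text{ and }\alpha<2;
\end{cases}
$$

$$
\mathrm{Free}(k,\alpha)\text{ is }
\begin{cases}
\text{solvable in polynomial time} & k\le3\text{ or }\alpha\ge2,\\
\text{PPAD-complete} & k\ge5\text{ and }\alpha<2,\\
\text{PPAD-complete} & k=4\text{ and }\alpha<3/2.
\end{cases}
$$

The first classification is complete. The second leaves open only $k=4$ with $3/2\le\alpha<2$.

Thus, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, the maximum value piece lemma has no algorithmic version running in time $n^{f(k)}$ for $n$ players, whatever the function $f$. The same holds if envy-freeness is relaxed to any ratio below $2$.

### 1.2 Some Related Work

Marenco and Tetzlaff [10] proved that indivisible items on a line have an envy-free contiguous allocation when each item is valued by only one player. In an aligned envy-free allocation every player automatically gets at least the value of his best piece. So $\mathrm{Aligned}(k,1)$ is the search problem of their theorem with $k$ items per player. Goldberg, Hollender and Suksompong [6] related that problem to continuous cake cutting. Their NP-hardness proofs for constrained allocations force cuts one after another from the left end of the cake, an idea that we also use.

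The closest work is that of Kawase, Roy and Sanpui [7]. They prove that contiguous envy-free cake cutting is PPAD-complete for piecewise constant valuations, even with inverse polynomial additive error. By placing goods at each player's quantiles, they transfer the hardness to goods that are each valued by one player, even with binary values. This transfer gives no constant bound on $k$. We find the exact number of pieces at which hardness begins, and the exact envy ratio at which it ends. Mackenzie and Suzuki [9] prove hardness in a different regime, with a fixed number of players and succinctly described valuations.

For general additive valuations, Arunachaleswaran, Barman, Kumar and Rathi [2] and Barman and Kulkarni [3] obtain constant envy ratios, the latter $2+o(1)$, by repeatedly improving a partial allocation. Our algorithm for ratio $2$ adapts their method, together with the envy cycles of Lipton et al. [8], to indivisible pieces. Our lower bound is a reduction from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [4].

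## 2 Model and Notations

### 2.1 The Instances

The cake is the interval $[0,m]$, made of $m$ *pieces* of unit length. Each of the $n$ players owns between $1$ and $k$ pieces. His valuation $V_i$ is additive and uniform on each piece. It gives his own pieces positive rational values summing to $1$, and gives the other pieces value $0$.

For each player we fix one most valuable piece and call it his *home*. Its value is at least $1/k$.

A contiguous allocation partitions the cake into $n$ intervals, called *portions*, one per player. A portion *meets* a piece if their intersection has positive length.

### 2.2 Two Known Results

**Theorem 2.1** ([5, Proposition 2.2]). *Consider a family of maps $f$ from rational polytopes to themselves that are polynomial-time computable and have polynomially bounded Lipschitz constants. Given such a map and a rational $\delta>0$, finding $z$ with $\|f(z)-z\|_\infty\le\delta$ is in PPAD.*

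A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. If some input is $1$, the output is $0$. If both inputs are $0$, the output is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2.2** ([4, Theorem 2.1]). *Pure-Circuit is PPAD-complete.*

## 3 The Complexity of the Maximum Value Piece Guarantee

### 3.1 Existence

We begin by placing all our problems in PPAD. Existence itself is known [10]. The proof below combines a fixed point with Hall's theorem, in the manner of Woodall [11].

**Lemma 3.1.** *$\mathrm{Aligned}(k,1)$ always has a solution and lies in PPAD.*

*Proof.* Let $z\in\mathbb R^n_{\ge0}$ have coordinate sum $m$, and place cuts at $x_j=z_1+\dots+z_j$. Draw $\tau\in[0,1)$ uniformly and round every cut to $\lfloor x_j+\tau\rfloor$. Each player then points at the leftmost of his favourite intervals.

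Let $D_j(z)$ be the expected number of players pointing at interval $j$. Then $\sum_jD_j=n$. Also $D_j\le nz_j$, since interval $j$ is nonempty with probability at most $z_j$.

There are at most $n$ different roundings of a given $z$. The roundings of $z$ and $z'$ differ with probability at most $n\|z-z'\|_1$. So Theorem 2.1 applies to the map
$$
f_j(z)=\frac{m(z_j+e_j)}{m+S},\qquad e_j=\max\{0,1-D_j(z)\},\qquad S=\sum_je_j .
$$
Take $z$ with $\|f(z)-z\|_\infty\le\frac1{2n(m+n)}$, and take $j$ with $D_j\ge1$. Then $e_j=0$ and $z_j\ge1/n$, so
$$
z_j-f_j(z)=\frac{z_jS}{m+S}\ge\frac{S}{n(m+n)} .
$$
Hence $S\le1/2$, and every set $Q$ of intervals satisfies $\sum_{j\in Q}D_j>|Q|-1$. At least $|Q|$ players therefore point into $Q$ with positive probability. By Hall's theorem we can match the players to the intervals so that each player $i$ points at his interval for some value $\tau_i$.

Now round each cut lying inside a piece of player $i$ using $\tau_i$. Cuts inside the same piece use the same value, so the order of the cuts is preserved. Every piece of $i$ lands in the same interval as it does when all cuts are rounded with $\tau_i$. So every player receives a favourite interval. He values it at least as much as the interval containing his home. ∎

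### 3.2 The Three Piece Case

**Theorem 3.2.** *$\mathrm{Aligned}(3,1)$ can be solved in polynomial time.*

Say that player $i$ has a *pair* if he owns three pieces, his home is not the middle one, and the other two together are worth more than his home. His pair $J_i$ is the smallest interval containing those two pieces.

It suffices to find an aligned allocation in which every player satisfies one of two conditions:

- he receives his pair, and so has value more than $1/2$; or
- he receives his home, and no other portion contains his pair (if he has one).

**Zones.** Scan from the left, repeatedly choosing the earliest-ending pair that lies to the right of those already chosen. Let the chosen players be $\lambda_1,\dots,\lambda_p$, and let $r_t$ be the last piece of $J_{\lambda_t}$.

Both this scan and its mirror image produce a largest family of disjoint pairs, so the mirror scan also chooses $p$ players. Number them $\rho_1,\dots,\rho_p$ from left to right, and let $l_t$ be the first piece of $J_{\rho_t}$.

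By the usual exchange argument, in any family of $p$ disjoint pairs the $t$-th ends no earlier than $r_t$ and begins no later than $l_t$. In particular $r_t<l_{t+1}$. Also $l_t<r_t$. Indeed, no piece both begins and ends a pair, and if $r_t<l_t$ then $\lambda_1,\dots,\lambda_t,\rho_t,\dots,\rho_p$ would have $p+1$ disjoint pairs.

The *zone* $Z_t$ consists of the pieces from $l_t$ to $r_t$. The $p+1$ possibly empty stretches outside the zones are the *gaps*. We will use two facts.

- **(F1)** Both $J_{\lambda_t}$ and $J_{\rho_t}$ contain $Z_t$ and no other zone. So $\lambda_t=\rho_{t'}$ only if $t=t'$.
- **(F2)** No pair lies strictly between consecutive pieces $r_t$, before the first of them, or after the last. The same holds for the pieces $l_t$.

A *plan* chooses one of three separators in each zone $Z_t$:

- the *pivot* $r_t$;
- the *pivot* $l_t$;
- an ordinary cut between two pieces of $Z_t$.

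The separators split the rest of the cake into $p+1$ *segments*. If $r_t$ is a pivot, $\lambda_t$ is the *guard* of the segment on its left. If $l_t$ is a pivot, $\rho_t$ is the guard of the segment on its right. A guard's pair lies in the union of his segment and his pivot. By (F1), nobody is a guard twice.

**Lemma 3.3.** *Suppose that a plan and a set $Y$ of players satisfy the following.*

1. *No segment contains a pair.*
2. *No segment has two guards.*
3. *Every segment that is unguarded, or whose guard is in $Y$, contains the home of a member of $Y$.*

*Then a solution can be computed in polynomial time.*

*Proof.* Initially declare every player *at home*. While some guard is at home and his segment contains no home of a player at home, send that guard *away*. By condition 3 and induction, no member of $Y$ is ever sent away. At the end, every segment either has its guard away or contains the home of a player at home, and not both.

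Give each guard who is away his segment and his pivot. Divide every other segment among the players at home whose homes lie in it, so that each gets his home. If a guard is at home, attach his pivot to the adjacent portion on the side opposite to his segment.

Players who are away receive their pairs. Consider a player at home who has a pair. If he is a guard, the two ends of his pair lie in different portions by construction. Otherwise neither end is a pivot, and by condition 1 the two ends lie in different segments, hence in different portions. ∎

*Proof of Theorem 3.2.* Let $i$ be a player who is none of the $\lambda_t$. Starting from $i$, walk from player to player as follows, looking at the home of the current player.

- If it lies in a gap, stop and call that gap the *hub*.
- If it lies in a zone containing the home of an earlier player of the walk, stop and call that zone the hub.
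- Otherwise it lies in a new zone $Z_t$. Move to $\lambda_t$.

The visited players are distinct, so the walk stops. Call their set $Y(i)$. For a player who is none of the $\rho_t$, define the walk symmetrically, moving to $\rho_t$ instead.

Every member of $Y(i)$ other than $i$ was reached through a zone containing the home of a member of $Y(i)$. If he is a guard in some plan, then by (F1) his pivot lies in that zone, so his segment contains that home. Thus these members never violate condition 3.

To *orient* zones toward a hub, choose the pivot $r_t$ in zones to its left and the pivot $l_t$ in zones to its right. If the hub is a zone, cut it between its two homes from $Y(i)$. When all zones are oriented toward one hub, condition 1 holds by (F2), and condition 2 is clear. The only unguarded segments are the one or two at the hub, and each contains a home from $Y(i)$. So Lemma 3.3 applies whenever $i$ himself is not a guard.

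*Case 1: some player $i$ is neither a $\lambda_t$ nor a $\rho_t$.* He is never a guard, so we orient toward his hub.

*Case 2: there is no such player, and $\lambda_t=\rho_t$ for all $t$.* Then everybody has a pair and the pairs are disjoint. Give everybody his pair and extend the portions arbitrarily.

*Case 3: there is no such player, and $\lambda_q\ne\rho_q$ for some $q$.* By (F1), walks from both $\rho_q$ and $\lambda_q$ are defined. If the hub of $\rho_q$ is $Z_q$ or lies to its right, orient toward it. Then $\rho_q$ is not a guard and we are done. The case in which the hub of $\lambda_q$ is $Z_q$ or lies to its left is symmetric.

Otherwise the hub of $\rho_q$ is to the left of $Z_q$ and the hub of $\lambda_q$ is to its right. Make an ordinary cut in $Z_q$, and orient the zones on each side toward the hub on that side. Take $Y=Y(\rho_q)\cup Y(\lambda_q)$. Neither $\rho_q$ nor $\lambda_q$ is a guard, so conditions 2 and 3 hold as before. Condition 1 holds because in this case every pair contains a zone, and every zone has a separator. ∎

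### 3.3 Four or More Pieces

**Theorem 3.4.** *$\mathrm{Aligned}(k,\alpha)$ is PPAD-hard for $k\ge4$ and $\alpha<2$. $\mathrm{Free}(k,\alpha)$ is PPAD-hard for $k\ge5$ and $\alpha<2$, and for $k=4$ and $\alpha<3/2$.*

In our construction, a large supply of players keeps the cuts close to an arithmetic progression. The amount by which the cuts lag behind the progression carries a number from left to right within a gate. A player's choice between his home and two distant pieces carries a bit from one gate to another.

#### 3.3.1 The Circuit

It is convenient to have a single type of gate. It has two inputs, which may coincide, and two outputs. It requires the following.

- **(G1)** If some input is $1$, both outputs are $0$.
- **(G2)** If both inputs are $0$, both outputs are $1$.
- **(G3)** At least one output lies in $\{0,1\}$.

A NOR gate is such a gate with an unused output. A PURIFY gate with input $u$ is simulated by a gate with inputs $u,u$ and a fresh output $u'$, followed by a gate with inputs $u',u'$. By Theorem 2.2, it suffices to reduce from circuits of these gates in which no gate reads its own output. Number the gates $0,\dots,N-1$.

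#### 3.3.2 The Instance

Let $\beta=3/2$ for $\mathrm{Free}(4,\alpha)$, and $\beta=2$ in the other cases. Since $\alpha<\beta$, we can fix a rational $w$ slightly below $1/k$ such that $h=1-(k-1)w$ satisfies
$$
w<1/k<h,\qquad \alpha h<\beta w .
$$
An *anchor* is a player who owns a single piece. Every other player owns a home of value $h$ and $k-1$ *light* pieces of value $w$.

For each gate and each of its two inputs we create two players, called *wires*. These wires *leave* the input node. Set
$$
T=4N+7,\qquad U=5T,\qquad L=10U,\qquad F_t=6U+t,\qquad O_g=g\,(TL-F_T).
$$
Note that $F_t\le 7U$ for $t\le T$.

We give the pieces integer *labels* and lay them out in order of label, breaking ties arbitrarily unless stated otherwise. Within gate $g$, the symbol $(t,y)$ denotes the label $O_g+tL-y$. We call $t\in\{1,\dots,T\}$ the *stage* and $y$ the *lag*. Gate $g$ has the following parts.

1. **Two switches.** For each input $s\in\{1,2\}$ there is a player called a *switch*, with parameter $\gamma=sU$. He uses the stages $t,\dots,t'$, where $t'=t+1$ if $k=4$ and $t'=t+2$ if $k\ge5$. The first switch starts at stage $1$, and the second immediately follows him. A switch has light pieces
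$$
b\text{ at }(t,8U),\qquad c\text{ at }(t,\gamma),\qquad d\text{ at }(t',5U).
$$
If $k\ge5$, he also has a light piece $c'$ at $(t+1,\gamma-3)$. If $k=4$, we write $c'=c$. The homes of the two wires of input $s$ are at $(t,F_t)$ and $(t',F_{t'})$.

2. **Outgoing wires.** The first output has *threshold* $4U$, and the second has threshold $3U$. After the switches comes one stage for each wire leaving the first output, and then one for each wire leaving the second. A wire with stage $t$ and threshold $\theta$ has light pieces at $(t-1,\theta)$ and $(t,F_t)$. Any remaining stages before $T$ are unused.

3. **An anchor and a clamp.** An anchor has his piece at $(T,F_T)=O_{g+1}$. A player called a *clamp* has two light pieces with the same label, immediately to the left and right of the anchor's piece.

In addition, for every integer $x$ with $1\le x\le O_N+2$, a player called a *ruler* has light pieces at $x$ and $x+L$.

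The cake ends with $k+1$ further sections, each preceded by the piece of a new anchor. All these pieces have label $\infty$. The first section holds the homes of all switches, clamps and rulers. The other sections hold *padding*: a non-anchor who still has fewer than $k-1$ light pieces gets the missing ones there, at most one per section.

The instance lies in $X(k)$ and has polynomial size.

#### 3.3.3 Locating the Cuts

Fix a solution of the problem under consideration. Every player has value at least $1/k$.

Give each point of $(j-1,j]$ the label of the $j$-th piece, and give the point $0$ the label $0$. A portion whose ends have labels $x$ and $x'$ meets only pieces with labels in $[x,x']$. It contains all pieces with labels strictly between $x$ and $x'$.

An anchor's portion meets his piece, so no other portion contains that piece. Hence a non-anchor never meets pieces on both sides of an anchor's piece. Each home, and each padding piece, is separated in this way from the other pieces of its owner.

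Since $w<1/k$, the portion of a non-anchor therefore does exactly one of two things:

- it meets his home, and then his value is at most $h$; or
- it meets two consecutive light pieces of his that are not padding.

We call a home, or two such consecutive light pieces, a *claim*.

**Lemma 3.5.**

1. *A portion containing both non-padding light pieces of a ruler, clamp or wire belongs to that player.*
2. *A portion starting at a label $x\le O_N$ ends at a label at most $x+L+2$. If it belongs to a ruler, it ends at a label at least $x+L$.*

*Proof.* If part 1 failed, the player would have to meet his home. He would have value at most $h$ and see a portion worth $2w>\alpha h$.

A portion from $x$ to a label at least $x+L+3$ would contain the light pieces of the two rulers $x+1$ and $x+2$, contradicting part 1. So the portion ends at a finite label. If it belongs to a ruler, it misses his home and must meet both of his light pieces. ∎

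For $k\ge5$, the labels of $c$ and $c'$ differ by $L+3$, so no portion meets both. The clamp cannot meet both of his light pieces either. We assign every remaining claim of a switch or wire within a gate to the stage of its last piece. The claims of stage $t$ are thus those of the following that exist:

- a wire's home at $(t,F_t)$;
- the pieces $b,c$ of a switch starting at $t$;
- the pieces $c',d$ of a switch ending at $t$;
- the two light pieces of the outgoing wire of stage $t$.

Each ends at a lag between $U$ and $F_t$. Stage $T$ has no such claims.

For gate $g$, let $P_1,P_2,\dots$ be the portions following that of the anchor of gate $g-1$. For $g=0$, start at the left end of the cake. Define $y_t$ by letting $(t,y_t)$ be the label of the right end of $P_t$, and set $y_0=0$.

**Lemma 3.6.** *In every gate $g$, the portion $P_1$ starts at label $O_g$, and the portion $P_T$ belongs to the gate's anchor and ends at label $O_{g+1}$. Moreover, the following hold for $1\le t<T$.*

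- **(a)** *$y_t\ge y_{t-1}-2$.*
- **(b)** *Either $P_t$ belongs to a ruler and $y_t\le y_{t-1}$, or $P_t$ belongs to a player whose claim of stage $t$ it meets.*
- **(c)** *$y_t\le F_t$, with equality only if $P_t$ belongs to the wire with a piece at $(t,F_t)$.*

*Proof.* We use induction on $g$ and then on $t$. The statement about $P_1$ comes from the previous gate, and is trivial for $g=0$.

Lemma 3.5 gives (a), and gives $y_t\le y_{t-1}$ when $P_t$ belongs to a ruler. In particular $y_t\ge-2T$. So for $t<T$ the portion $P_t$ ends before the gate's anchor, and its holder is a ruler or uses a claim in this gate. We rule out claims of other stages.

- A claim of a later stage ends at or after $(t+1,7U)=(t,-3U)$, which is beyond $P_t$.
- A two-piece claim of an earlier stage begins at or before $(t-1,8U)$. This is before $P_t$, because $y_{t-1}\le F_{t-1}$.
- A home of an earlier stage can meet $P_t$ only if it lies at $(t-1,F_{t-1})$ and $y_{t-1}=F_{t-1}$. In that case its owner already holds $P_{t-1}$, by (c).

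This proves (b). For (c), a ruler gives $y_t\le F_{t-1}<F_t$, a switch gives $y_t\le5U<F_t$, and a wire gives $y_t\le F_t$.

The portion $P_T$ starts at a label smaller than $O_{g+1}$. Suppose it does not belong to the anchor. Then it cannot contain the anchor's piece, so $y_T\ge F_T$. The argument above shows that it belongs to a ruler, so $y_T\le y_{T-1}<F_T$, a contradiction.

Hence $P_T$ belongs to the anchor and ends at a label at least $O_{g+1}$. If it ended at a larger label, it would contain both light pieces of the clamp, contrary to Lemma 3.5. ∎

The portions described by this lemma cover all the gates. So a switch or wire who uses a claim of stage $t$ in some gate holds the portion $P_t$ of that gate. Say that a wire is *at home* if his portion meets his home, and *away* otherwise.

#### 3.3.4 Reading the Solution

**Lemma 3.7.** *Consider a switch with stages $t,\dots,t'$ and parameter $\gamma$, together with the two wires of his input.*

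1. *If both wires are at home, then $y_{t'}\ge5U$.*
2. *If both wires are away and $y_{t-1}<\gamma-3$, then $y_{t'}\le\gamma$.*

*Proof.* In part 1 the wires hold $P_t$ and $P_{t'}$. The switch must then meet his home, so he values every portion at most $\alpha h<\beta w$. The portion $P_t$ starts before $b$, since $y_{t-1}\ge-2T$. Suppose that $y_{t'}<5U$, so that $P_{t'}$ extends beyond $d$.

If $k=4$, then $P_t\cup P_{t+1}$ contains $b$, $c$ and $d$. One of these two portions is worth at least $3w/2$ to the switch, and at least $2w$ if the allocation is aligned. This is a contradiction.

If $k\ge5$, then $P_t$ cannot contain both $b$ and $c$, so $y_t\ge\gamma$. By (a), $y_{t+1}\ge\gamma-2$, so $P_{t+2}$ starts before $c'$. It then contains $c'$ and $d$ and is worth $2w$, again a contradiction.

In part 2, each of $P_t,\dots,P_{t'}$ belongs to a ruler or to the switch. If the switch holds $P_t$, then $y_t\le\gamma$, and rulers hold the remaining portions. By (b), $y_{t'}\le\gamma$.

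Otherwise rulers hold $P_t,\dots,P_{t'-1}$, so $y_{t'-1}<\gamma-3$. Then $P_{t'}$ starts after $c'$, so it too belongs to a ruler, and $y_{t'}\le y_{t'-1}<\gamma$. ∎

In each gate, let $y^*$ be the lag $y_{t'}$ at the last stage of the second switch. Give the output with threshold $\theta$ the value
$$
\begin{cases}
1 & y^*<\theta,\\
0 & y^*>\theta+2T,\\
\bot & \text{otherwise.}
\end{cases}
$$

**Lemma 3.8.** *If a node has value $1$, all wires leaving it are at home. If it has value $0$, they are all away.*

*Proof.* Consider an outgoing wire with stage $t$ and threshold $\theta$. By (b), $P_t$ belongs to him or to a ruler.

Suppose $y_{t-1}<\theta$. Then $P_t$ starts after his first light piece. So a ruler holds $P_t$, the wire is at home, and $y_t\le y_{t-1}$. The thresholds do not increase from stage to stage. So if $y^*<\theta$, this argument applies in turn to every outgoing wire up to and including those with threshold $\theta$.

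Suppose instead that $y^*>\theta+2T$. Then $y_{t-1}>\theta$ by (a). If a ruler held $P_t$, then $y_t<F_t$ by (c), and $P_t$ would contain both light pieces of the wire. Lemma 3.5 forbids this, so the wire holds $P_t$ and is away. ∎

*Proof of Theorem 3.4.* We check that these values satisfy every gate.

(G1) Suppose some input is $1$. By Lemmas 3.8 and 3.7, the lag after its switch is at least $5U$. By (a), $y^*\ge5U-6>4U+2T$, so both outputs are $0$.

(G2) Suppose both inputs are $0$, so that all four incoming wires are away. Since $y_0=0<U-3$, the lag after the first switch is at most $U$. Since $U<2U-3$, the lag after the second is at most $2U$. So both outputs are $1$.

(G3) The intervals $[3U,3U+2T]$ and $[4U,4U+2T]$ are disjoint, so at most one output is $\bot$.

The values can be computed from the allocation in polynomial time, which completes the reduction. ∎

### 3.4 Envy Ratio Two

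It remains to show that the lower bound cannot be extended to $\alpha=2$.

**Theorem 3.9.** *$\mathrm{Aligned}(k,2)$ can be solved in time polynomial in the input size, for all $k$ simultaneously.*

*Proof.* We maintain disjoint intervals $B_1,\dots,B_n$ made of whole pieces, starting with the homes. Say that player $i$ *covets* an interval if he values it at more than $V_i(B_i)$. Our invariant is that nobody covets any $B_j$.

If somebody covets an interval of whole pieces, consider its shortest coveted prefix of whole pieces. Exactly one player covets this prefix, namely the owner of its last piece. Call him its *taker*.

The unallocated cake forms $n+1$ possibly empty gaps. Let $B_j^+$ be $B_j$ together with the gap on its right. Repeat the following steps while one of them applies.

1. If some gap is coveted, give its shortest coveted prefix to the taker, who releases his old interval.
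2. Otherwise, if every $B_j^+$ is coveted, let $\sigma(j)$ be the taker of its shortest coveted prefix. Choose a cycle of $\sigma$, possibly a loop. The players on the cycle release their intervals, and for each $j$ on the cycle, $\sigma(j)$ receives the prefix of $B_j^+$.

Both steps keep the intervals disjoint. They preserve the invariant, because each new interval was coveted only by its recipient and no utility falls. Each step raises some player's utility. A player has at most $k^2$ distinct positive values for intervals of whole pieces, so there are at most $nk^2$ steps.

At the end, no gap is coveted and some $B_j^+$ is not coveted. Give $j$ both of his adjacent gaps. Give each player to his left the gap on that player's left, and each player to his right the gap on that player's right.

The whole cake is now allocated, and every portion is a union of at most two intervals that nobody covets. So the allocation is $2$-envy-free. Every player has at least the value of his home. ∎

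Combining Lemma 3.1 with Theorems 3.2, 3.4 and 3.9, we obtain the result announced in Section 1.1.

**Theorem 3.10.** *Fix $k$ and a rational $\alpha\ge1$. If $k\le3$ or $\alpha\ge2$, both problems are solvable in polynomial time. Otherwise $\mathrm{Aligned}(k,\alpha)$ is PPAD-complete, and so is $\mathrm{Free}(k,\alpha)$ provided that $k\ge5$ or $\alpha<3/2$.*

## 4 Discussion

Our results show that contiguity has a computational price in addition to the welfare price measured in [1]. On $X(4)$, allowing two intervals per player makes envy-free division immediate: each player takes his two best pieces, worth at least $1/2$, and the portions are extended arbitrarily. With one interval per player, even the weaker guarantee of $1/4$ makes envy-free division PPAD-complete.

The lower bound also limits a common way of designing algorithms for general valuations. The homes form an envy-free partial allocation. So, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no polynomial-time method can take an arbitrary envy-free partial contiguous allocation, leave nobody worse off, and return a complete contiguous allocation with a fixed envy ratio below $2$. This holds even when an exactly envy-free allocation of that kind is known to exist.

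Two questions remain. The first is the complexity of $\mathrm{Free}(4,\alpha)$ for $3/2\le\alpha<2$, where a cut through the middle piece of a switch defeats our construction. The second is the best achievable envy ratio when no welfare guarantee is required. Our reduction uses the guarantee to stop a player from settling for a single light piece, and it does not settle that question.

## References

[1] E. R. Arunachaleswaran and R. Gopalakrishnan. The price of indivisibility in cake cutting. arXiv:1801.08341, 2018.

[2] E. R. Arunachaleswaran, S. Barman, R. Kumar and N. Rathi. Fair and efficient cake division with connected pieces. WINE 2019. arXiv:1907.11019.

[3] S. Barman and P. Kulkarni. Approximation algorithms for envy-free cake division with connected pieces. ICALP 2023. arXiv:2208.08670.

[4] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS 2022. arXiv:2209.15149.

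[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6), 2010.

[6] P. W. Goldberg, A. Hollender and W. Suksompong. Contiguous cake cutting: Hardness results and approximation algorithms. *Journal of Artificial Intelligence Research* 69, 2020. arXiv:1911.05416.

[7] Y. Kawase, B. Roy and M. A. Sanpui. PPAD-completeness of contiguous envy-free cake cutting with additive valuations. arXiv:2610.19690, 2026.

[8] R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. EC 2004.

[9] S. Mackenzie and M. Suzuki. Nearly settling the complexity of connected $\varepsilon$-envy-free cake cutting. arXiv:2611.20890, 2026.

[10] J. Marenco and T. Tetzlaff. Envy-free division of discrete cakes. *Discrete Applied Mathematics* 164, 2014.

[11] D. R. Woodall. Dividing a cake fairly. *Journal of Mathematical Analysis and Applications* 78, 1980.
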